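\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\fav}{\mathrm{top}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\bf How Many Distances between Alternatives\\ Does Group-Fair Voting Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deterministic single-winner voting in a metric space, where the agents form known groups and the objective is \emph{Max-of-Avg} or \emph{Avg-of-Max}. Amanatidis, Anshelevich, Jerrett and Voudouris achieve distortion $3$ for either objective when, besides the rankings of the agents, all distances between the $m$ alternatives are given. We ask how many of these distances are needed if they can be queried adaptively. For Max-of-Avg and every $m\ge3$, not one can be spared: distortion $3$ requires all $\binom m2$ queries in the worst case. In contrast, for either objective and any fixed $\varepsilon>0$, we achieve distortion $3+\varepsilon$ with $O(m\log^2m)$ queries, regardless of the number of agents and groups. This is optimal up to the logarithmic factors when $\varepsilon<1/4$. The saving relies on the rankings, since a mechanism that sees only the top choice of each agent needs $\Omega(m^2)$ queries for any fixed distortion below $5$.
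\end{abstract}

\section{Introduction}

In metric voting, agents and alternatives are points of an unknown metric space, and every agent ranks the alternatives from nearest to farthest. The \emph{distortion} of a mechanism is the worst-case ratio between the cost of the alternative it selects and the cost of a best alternative. When the cost is the total or the maximum distance of the agents, rankings suffice for distortion $3$, and no deterministic mechanism does better \citep{ABEPS18,GHS20}. The lower bound uses two alternatives, so knowing the distances between the alternatives does not improve the worst case for these objectives.

\citet{AAJV24} studied two objectives for agents who are divided into groups. Max-of-Avg is the largest average distance in a group, and Avg-of-Max is the average over the groups of the largest distance in each. For mechanisms that know the groups, they proved a tight bound of $3$ with two alternatives. They extended it to $m$ alternatives by assuming that all $\binom m2$ distances between the alternatives are known, and left open what happens without this assumption.

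The assumption is mild when the alternatives are sites on a map. It is demanding when they are, say, policy proposals, and each pair has to be assessed separately. We therefore treat these distances as a resource, and ask how far the assumption can be weakened while keeping the guarantee.

\subsection{Our Contribution}

We consider deterministic mechanisms that know the groups and the rankings and may adaptively query distances between alternatives. Table~\ref{tab:results} summarizes our bounds.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|l}
Distortion & Objective & Queries & Theorems\\ \hline
$3$ & Max-of-Avg & exactly $\binom m2$ & \ref{thm:all}\\
fixed in $(3,13/4)$ & either & $\Omega(m)$ and $O(m\log^2m)$ & \ref{thm:linear}, \ref{thm:upper}\\
fixed in $[3,5)$, top choices only & either & $\Theta(m^2)$ & \ref{thm:top}\\ \hline
\end{tabular}
\caption{Worst-case number of queries for $m\ge3$ alternatives. The upper bounds in the first and last rows are due to \citet[Theorem 5.4]{AAJV24}.}
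\label{tab:results}
\end{table}

In Section~\ref{sec:exact} we show that, for Max-of-Avg, a mechanism with distortion $3$ can be forced to query \emph{every} pair of alternatives. This holds for each $m\ge3$, even with groups of equal size. The mechanism of \citet{AAJV24} thus uses exactly the optimal number of distances.

In Section~\ref{sec:approx} we show that any fixed slack changes the answer from quadratic to nearly linear. For either objective and $\varepsilon\in(0,1]$, we achieve distortion $3+\varepsilon$ with $O(\varepsilon^{-1}\log(2/\varepsilon)\,m\log^2m)$ queries. Our mechanism uses the rankings to find queries for which every answer is useful: a short distance shows that a tentative winner is not much worse than a given rival, and a long one eliminates an alternative.

Three lower bounds complement this mechanism. Distortion below $13/4$ requires $m-2$ queries for either objective, so without queries the bound of $3$ already fails for three alternatives. For Max-of-Avg and small $\varepsilon$, distortion $3+\varepsilon$ requires $\Omega(m\min\{m,\varepsilon^{-1/5}\})$ queries, so a polynomial dependence on $1/\varepsilon$ is unavoidable. Finally, mechanisms that use only the top choices, as the known-distance mechanisms of \citet{AAJV24} do, need $\Omega(m^2)$ queries for any fixed distortion below $5$. We do not determine the number of queries needed for distortion exactly $3$ under Avg-of-Max.

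\subsection{Related Work}

Distortion was introduced by \citet{PR06}, and its metric version by \citet{ABEPS18}. \citet{AZ21} obtained distortion $3$ for the total distance using the distances between alternatives. \citet{GHS20} later achieved the same bound from rankings alone. Our lower bounds show that the corresponding step is impossible for the two group-fair objectives.

These objectives originate in the work of \citet{AFV22} on distributed voting, where each group is summarized by a representative; see \citet{AKNPS25} for improved bounds. The work closest to ours is that of \citet{AAJV24}, whose model we adopt. \citet{V26} studied related objectives for facility assignment with unknown groups, again with all distances between facilities given.

Trade-offs between queries and distortion have been studied for queries to the values of agents \citep{ABFV21,AFV26} and for distance queries in clustering \citep{BCFRSS24}. \citet{FGP24} use queries between alternatives to elect committees on a line. Without rankings, even a constant approximation of the $1$-median of $m$ points cannot be found deterministically with $m^{1+o(1)}$ distance queries \citep{C15}.

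We use two known tools. The placement of agents in Lemma~\ref{lem:place} adapts the biased metrics of \citet{CR22} and \citet{CRWW24} to prescribed distances between alternatives. The bound on reciprocal degrees in Lemma~\ref{lem:test} is the tournament case of an inequality used in online learning \citep{ACGM13}.

\section{Preliminaries}\label{sec:prelim}

An instance has a set $N$ of agents, a set $A$ of $m$ alternatives, and a metric $d$ on $N\cup A$, in which distinct points may coincide. The agents are partitioned into a set $G$ of $k\ge2$ groups, which are \emph{symmetric} if their sizes $n_g$ are equal. Agent $i$ has a strict ranking $\succ_i$ of $A$, with first element $\fav(i)$, such that $a\succ_i b$ implies $d(i,a)\le d(i,b)$. As in \citet{AAJV24}, ties may be broken arbitrarily. We write $a\succeq_i b$ if $a\succ_i b$ or $a=b$. A set that appears in a ranking stands for its elements in some fixed order.

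For a nonnegative vector $f=(f_i)_{i\in N}$, let
\[
\norm f=\max_{g\in G}\frac1{n_g}\sum_{i\in g}f_i\quad\text{(Max-of-Avg)}
\qquad\text{or}\qquad
\norm f=\frac1k\sum_{g\in G}\max_{i\in g}f_i\quad\text{(Avg-of-Max)}.
\]
Both functions are monotone, homogeneous and subadditive, and equal $1$ on the all-ones vector. We set $\cost(a)=\norm{(d(i,a))_i}$ and $\OPT=\min_a\cost(a)$.

A \emph{mechanism} is deterministic. It receives the groups and the rankings, adaptively queries values $d(a,b)$ with $a,b\in A$, and returns a winner $w$. Its distortion is at most $\alpha$ if $\cost(w)\le\alpha\cdot\OPT$ on every instance. Query bounds refer to the worst case over instances with $m$ alternatives.

Most of our lower bounds fix the distances between alternatives first and place the agents afterwards. For $\rho\in[0,1]$, call such distances and rankings \emph{$\rho$-clustered} if $A$ is partitioned into clusters so that
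\begin{itemize}
\item distinct alternatives of the same cluster are at distance $\rho$;
\item alternatives of different clusters are at a distance in $[1,1+\rho]$;
\item every ranking lists each cluster consecutively.
\end{itemize}
These distances always satisfy the triangle inequality. For an agent $i$ and alternatives $w,o$, define
\[
h_i(o)=\max\Big\{\rho,\ \max_{a,b\,\succeq_i\,o}d(a,b)\Big\},
\qquad
e_i(w,o)=\min\{d(a,b): a\succeq_i o,\ w\succeq_i b\},
\]
and let $h(o)$ and $e(w,o)$ be the corresponding vectors.

\begin{lemma}\label{lem:place}
Fix either objective, the groups, $\rho$-clustered distances and rankings, and $w,o\in A$. There is an instance with these data in which $\cost(o)=\frac12\norm{h(o)}$ and $\cost(w)=\cost(o)+\norm{e(w,o)}$.
\end{lemma}

\begin{proof}
For each agent $i$, take any $r_i\ge h_i(o)/2$ and set $d(i,b)=r_i+f(b)$, where $f(b)=e_i(b,o)$. The function $f$ is nondecreasing along $\succ_i$, so these distances agree with the ranking. Partition $A$ into $P=\{a:a\succeq_i o\}$, the remainder $Q$ of the cluster of $o$, and the union $R$ of the later clusters. Then $f=0$ on $P$, $f=\rho$ on $Q$, and $1\le f\le1+\rho$ on $R$. We claim that, whenever $a\succ_i b$,
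\begin{equation}\label{eq:extend}
f(b)-f(a)\le d(a,b)\le h_i(o)+f(a)+f(b).
\end{equation}
If $a\in P$, the left inequality holds by the definition of $f(b)$. Otherwise, $f(b)-f(a)$ is at most $\rho$ if $a$ and $b$ share a cluster, and at most $1$ if they do not.

The right inequality is immediate if $a,b\in P$ or if they share a cluster. If $b\in R$, then $h_i(o)+f(b)\ge\rho+1$. In the remaining case, $b\in Q$ and $a$ lies in an earlier cluster, so $h_i(o)\ge d(a,o)\ge1$ and $f(b)=\rho$.

By \eqref{eq:extend}, we have $|d(i,a)-d(i,b)|\le d(a,b)\le d(i,a)+d(i,b)$ for all $i,a,b$. Hence, taking shortest paths extends $d$ to a metric on $N\cup A$ without changing any specified distance.

It remains to choose the $r_i$. For Max-of-Avg, raise them until their average is $\frac12\norm{h(o)}$ in every group. For Avg-of-Max, set $r_i=\frac12\max_{j\in g}h_j(o)$ for all $i\in g$. In both cases the costs are as stated.
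\end{proof}

\section{Mechanisms with Distortion $3$}\label{sec:exact}

In this section the objective is Max-of-Avg. We show that all distances are needed, even if a polynomially small slack is allowed.

\begin{theorem}\label{thm:all}
For Max-of-Avg and every $m\ge3$, any mechanism with distortion at most $3+(2m+6)^{-5}$ queries all $\binom m2$ distances on some instance, even when the groups are symmetric.
\end{theorem}

We orient the pairs of alternatives and encode an integer label in each distance. The groups will ensure that an alternative $u$ is an unsafe choice whenever some arc $(u,a)$ has a larger label than every arc leaving $a$. An adversary then chooses the labels so that no alternative is safe until all of them are revealed.

\subsection{The Instances}

The construction has an integer parameter $J$ with $1\le J\le m-2$. Theorem~\ref{thm:all} uses $J=m-2$, and smaller values are used in Section~\ref{sec:approx}. The alternatives are $1,\dots,J$, an alternative $y$, and a set $O$ of $m-J-1$ further alternatives. The set $O$ is one cluster and all other clusters are singletons, for a total of $J+2$. Let
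\[
\Gamma=J+5,\qquad X=2(J+1)\Gamma,\qquad \lambda=4(J+2)X^2,\qquad \eta=1/\lambda,\qquad \rho=\eta X.
\]
Note that $(J+2)\rho^2=\eta/4$ and $\eta/2>(2J+10)^{-5}$.

\paragraph{Distances.}
Every pair that is not contained in $O$ is oriented as an \emph{arc} $(u,a)$ with a \emph{level} $x_{ua}$, as follows:
\begin{itemize}
\item $(j,a)$ has level $2j\Gamma$, for $j\in[J]$ and $a\in\{j+1,\dots,J\}\cup O$;
\item $(y,j)$ has level $(2j-1)\Gamma$, for $j\in[J]$;
\item $(o,y)$ has level $(2J+1)\Gamma$, for $o\in O$.
\end{itemize}
A \emph{labeling} assigns to each arc an integer $z_{ua}\in[-2,J+3]$, with the same integer on all arcs $(o,y)$. Let $Z(u)$ be the largest label of an arc leaving $u$. Distances inside $O$ are $\rho$, and for every arc we set
\[
d(u,a)=1+\eta(x_{ua}+z_{ua})\in[1,\,1+\rho-2\eta].
\]
Distinct levels differ by at least $\Gamma$, and labels differ by at most $\Gamma$. So, an arc of higher level is never shorter than an arc of lower level.

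\paragraph{Rankings and groups.}
For $j\in[J]$ and $o\in O$, define
\begin{align*}
\sigma_j&:\quad j\succ1\succ\dots\succ j-1\succ y\succ j+1\succ\dots\succ J\succ O,\\
\sigma_o&:\quad o\succ O\setminus\{o\}\succ1\succ\dots\succ J\succ y,\\
\sigma_y&:\quad y\succ1\succ\dots\succ J\succ O.
\end{align*}
For each arc $(u,a)$ there is a group $g_{ua}$ of $\lambda$ agents, all of whom list clusters consecutively:
\begin{itemize}
\item[(A)] $x_{ua}$ agents rank the cluster of $u$ first;
\item[(B)] for each of the other $J+1$ clusters, $X$ agents rank it first and the cluster of $u$ last;
\item[(C)] the remaining agents have ranking $\sigma_a$.
\end{itemize}
Unspecified parts of the rankings are fixed arbitrarily. Neither the groups nor the rankings depend on the labeling. The agents of type (A) cancel the contribution of the level $x_{ua}$, which leaves only the label in the next lemma.

\begin{lemma}\label{lem:labels}
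If a labeling has an arc $(u,a)$ with $z_{ua}>Z(a)$, then some instance with this labeling has $\cost(u)>\big(3+(2J+10)^{-5}\big)\cdot\cost(a)$.
\end{lemma}

\begin{proof}
We first record two properties of $\sigma_a$ for an arbitrary arc $(u,a)$.
\begin{itemize}
\item[(i)] Every $b$ ranked below $u$ has $d(a,b)\ge d(a,u)$. Indeed, the pair $\{a,b\}$ has a higher level than $(u,a)$, unless $u,b\in O$, in which case the two distances are equal.
\item[(ii)] The prefix of $\sigma_a$ that ends with the cluster of $u$ has diameter at most $1+\eta(x_{ua}+Z(u))$. This prefix is $[j]$ together with the cluster of $a$ if $u=j\in[J]$; it is $[j]\cup\{y\}$ if $(u,a)=(y,j)$; and it is $A$ if $u\in O$. In each case its highest level is $x_{ua}$, and its arcs of that level leave the cluster of $u$, on which $Z$ is constant.
\end{itemize}
In $g_{ua}$, the fractions of agents of types (A) and (B) are $\beta=\eta x_{ua}\le\rho$ and $\nu=(J+1)\rho$. In particular, $(\beta+\nu)\rho\le\eta/4$.

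Agents of type (B) have $e_i(u,a)\ge1$, and by (i) those of type (C) have $e_i(u,a)=d(u,a)$. Since $0\le\beta+\eta z_{ua}\le\rho$, averaging over $g_{ua}$ gives
\begin{align}
\norm{e(u,a)}&\ge\nu+(1-\beta-\nu)(1+\beta+\eta z_{ua})\notag\\
&=1+\eta z_{ua}-(\beta+\nu)(\beta+\eta z_{ua})\ \ge\ 1+\eta z_{ua}-\eta/4.\label{eq:e}
\end{align}

Next, we bound the average of $h_i(b)$ over $g_{ua}$ for any alternative $b$. We always have $h_i(b)\le1+\rho-2\eta$, and $h_i(b)=\rho$ if $i$ ranks the cluster of $b$ first. If $b$ is not in the cluster of $u$, at least a $\rho$ fraction of the group does so. The average is then at most
\[
\rho^2+(1-\rho)(1+\rho-2\eta)=1-2\eta+2\eta\rho\le1+\eta Z(b)+\eta/4,
\]
where we used $Z(b)\ge-2$ and $2\eta\le\rho$. If $b$ is in the cluster of $u$, then by (ii) and $\beta+\eta Z(b)\ge0$ the average is at most
\[
\beta\rho+\nu(1+\rho)+(1-\beta-\nu)\big(1+\beta+\eta Z(b)\big)\le1+\eta Z(b)+(\beta+\nu)\rho.
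\]
As the group was arbitrary, every alternative $b$ satisfies
\begin{equation}\label{eq:h}
\norm{h(b)}\le1+\eta Z(b)+\eta/4.
\end{equation}

Now suppose that $z_{ua}\ge Z(a)+1$. By \eqref{eq:e} and \eqref{eq:h}, $\norm{e(u,a)}\ge\norm{h(a)}+\eta/2$. Since $0<\norm{h(a)}\le2$, Lemma~\ref{lem:place} gives an instance with
\[
\frac{\cost(u)}{\cost(a)}=1+\frac{2\norm{e(u,a)}}{\norm{h(a)}}\ge3+\frac\eta2>3+(2J+10)^{-5}.\qedhere
\]
\end{proof}

\subsection{The Adversary}

Call an alternative $u$ \emph{exposed} if some labeling that agrees with the answers given so far has an arc $(u,a)$ with $z_{ua}>Z(a)$. By Lemma~\ref{lem:labels}, a mechanism with distortion at most $3+(2J+10)^{-5}$ cannot stop while all alternatives are exposed. By Lemma~\ref{lem:place}, any answers that agree with a labeling occur on an actual instance.

Our adversary gives label $0$ to the arcs $(y,j)$ and label $1$ to the arcs $(o,y)$. It gives label $-1$ to the arcs leaving $j\in[J]$, except that the last of them to be queried gets label $J+2-j$.

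\begin{lemma}\label{lem:adversary}
Against this adversary, all alternatives are exposed as long as some arc with an endpoint in $[J]$ has not been queried.
\end{lemma}

\begin{proof}
Complete the labeling as the adversary would if the remaining arcs were queried in some order. Then $Z(j)=J+2-j$ for $j\in[J]$, $Z(o)=1$ for $o\in O$, and $Z(y)=0$. Thus, $Z$ strictly decreases along every arc that does not leave $y$. So, each $u\ne y$ is exposed by its outgoing arc of largest label.

If an arc leaving some $j\in[J]$ has not been queried, change the completion so that all arcs leaving $j$ have label $-1$. Then $z_{yj}=0>Z(j)$. If instead an arc $(y,j)$ has not been queried, change its label to $J+2>Z(j)$. In both cases $y$ is exposed too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $J=m-2$, so that $O=\{o\}$ and $2J+10=2m+6$. By Lemma~\ref{lem:adversary}, the mechanism must query every arc other than $(o,y)$. Consider the moment it queries the last of these. If it has already queried $(o,y)$, we are done. Otherwise, the adversary changes this one answer: it gives label $-1$ if the arc leaves some $j\in[J]$, and label $J+2$ if the arc is $(y,j)$.

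In both cases $z_{yj}>Z(j)$, so $y$ is exposed. The choice $z_{oy}=J+3>Z(y)$ shows that $o$ is exposed. The choice $z_{oy}=-2$ shows that every $j'\in[J]$ is exposed, since then $z_{j'o}\ge-1>Z(o)$. Hence, the mechanism must also query $(o,y)$.
\end{proof}

\section{Mechanisms with Distortion $3+\varepsilon$}\label{sec:approx}

We now allow a larger slack and consider both objectives. We first give the lower bounds, and then a mechanism with a nearly linear number of queries.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:linear}
For either objective and every $m\ge3$, any mechanism with distortion less than $13/4$ makes at least $m-2$ queries, even when the groups are symmetric.
\end{theorem}

\begin{proof}
Let $A=\{p,q\}\cup O$ with $|O|=m-2$, and let all clusters be singletons. Define the rankings $\pi:p\succ q\succ O$ and $\pi':q\succ O\succ p$. Let $\mathcal R$ consist of $\pi'$, the ranking $O\succ p\succ q$, and the ranking $o\succ O\setminus\{o\}\succ q\succ p$ for each $o\in O$.
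\begin{itemize}
\item For Max-of-Avg, there is a group for each $\sigma\in\mathcal R$. It has two agents with ranking $\pi$, one with $\pi'$, and six with $\sigma$.
\item For Avg-of-Max, there are nine groups of size $m$. In two of them everyone has ranking $\pi$, in one everyone has $\pi'$, and each of the other six contains every ranking of $\mathcal R$ once.
\end{itemize}
In both cases, if the entries of $f$ depend only on the rankings, then
\[
\norm f=\tfrac19\Big(2f_\pi+f_{\pi'}+6\max_{\sigma\in\mathcal R}f_\sigma\Big).
\]
Answer every query with $1$. After fewer than $m-2$ queries, some pair $\{p,o^*\}$ with $o^*\in O$ has not been queried. We apply Lemma~\ref{lem:place} according to the winner.
\begin{itemize}
\item If it is some $o\in O$, let all distances be $1$ and $\rho=0$. Then $\norm{h(q)}=8/9$ and $\norm{e(o,q)}=1$, so $\cost(o)/\cost(q)=13/4$.
\item If it is $q$, use the same distances. Then $\norm{h(p)}=7/9$ and $\norm{e(q,p)}=8/9$, so $\cost(q)/\cost(p)=23/7$.
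\item If it is $p$, change $d(p,o^*)$ to $2$ and let $\rho=1$. Then $\norm{h(o^*)}=11/9$ and $\norm{e(p,o^*)}=13/9$, so $\cost(p)/\cost(o^*)=37/11$.
\end{itemize}
All three ratios are at least $13/4$.
\end{proof}

The instances of Section~\ref{sec:exact} interpolate between linear and quadratic bounds.

\begin{theorem}\label{thm:eps}
For Max-of-Avg, $m\ge3$ and $0<\varepsilon\le12^{-5}$, any mechanism with distortion at most $3+\varepsilon$ makes $\Omega(m\min\{m,\varepsilon^{-1/5}\})$ queries.
\end{theorem}

\begin{proof}
Let $J=\min\{m-2,\lfloor\varepsilon^{-1/5}/2\rfloor-5\}\ge1$, so that $\varepsilon\le(2J+10)^{-5}$. By Lemma~\ref{lem:adversary}, the mechanism queries all $\sum_{j=1}^J(m-j)\ge Jm/2$ pairs with an endpoint in $[J]$.
\end{proof}

The known-distance mechanisms of \citet{AAJV24} move every agent to her top choice and solve the resulting instance. One might hope to save queries by solving that instance approximately. An adversary of the kind used for the $1$-median problem \citep{C14} rules this out.

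\begin{theorem}\label{thm:top}
For either objective and any fixed $\delta>0$, a mechanism that sees only the top choice in each ranking and has distortion at most $5-\delta$ makes $\Omega(m^2)$ queries.
\end{theorem}

\begin{proof}
Take one agent with top choice $a$ for each $a\in A$. For Avg-of-Max use singleton groups, and for Max-of-Avg use two groups that are identical copies of this population. Either way, the cost is the average distance.

Answer every query with $2$, and suppose that $w$ wins after $Q$ queries. Some $o\ne w$ belongs to at most $2Q/(m-1)$ queried pairs. Let $F$ be the set of $a\notin\{o,w\}$ for which $\{o,a\}$ was not queried, and let $\theta=1-|F|/m$, so that $\theta m\le2+2Q/(m-1)$. Set $d(o,a)=1$ for $a\in F$, and let all other distances between alternatives be $2$. Place each agent with top choice $a\in F$ at the midpoint of the edge $\{a,o\}$, place the others at their top choices, and take shortest paths. Then
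\[
\frac{\cost(w)}{\cost(o)}\ge\frac{\frac52(1-\theta)}{\frac12(1-\theta)+2\theta}\ge5-20\theta.
\]
Hence, $\theta\ge\delta/20$ and $Q\ge(\delta m/40-1)(m-1)$.
\end{proof}

\subsection{A Mechanism with Nearly Linearly Many Queries}

\begin{theorem}\label{thm:upper}
For either objective and every $\varepsilon\in(0,1]$, there is a mechanism with distortion at most $3+\varepsilon$ that makes $O(\varepsilon^{-1}\log(2/\varepsilon)\,m\log^2m)$ queries.
\end{theorem}

For alternatives $o,w,w'$, not necessarily distinct, and numbers $\kappa,c\ge0$, let $\varphi_o(w,w';\kappa,c)=\norm f$, where
\[
f_i=\begin{cases}
0&\text{if }w\succeq_i o,\\
\kappa&\text{if }o\succ_i w\text{ and }w'\succeq_i w,\\
c&\text{if }o\succ_i w\succ_i w'.
\end{cases}
\]
This quantity can be computed without queries. It is nondecreasing in $\kappa$ and $c$, and it grows by at most $\tau$ if each of them grows by at most $\tau$. Evaluated at two distances from $o$, it bounds the cost of $w$ from above. With the two distances swapped, it bounds that cost from below.

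\begin{lemma}\label{lem:swap}
For all alternatives $o,w,w'$,
\begin{align}
\cost(w)&\le\cost(o)+\varphi_o\big(w,w';d(o,w),d(o,w')\big),\label{eq:up}\\
2\cdot\cost(w)&\ge\varphi_o\big(w,w';d(o,w'),d(o,w)\big).\label{eq:low}
\end{align}
\end{lemma}

\begin{proof}
If $w\succeq_i b$, then $d(i,w)\le d(i,b)\le d(i,o)+d(o,b)$. Applying this with $b=o$, $b=w$ and $b=w'$ in the three cases of the definition, respectively, gives \eqref{eq:up}. If $o\succ_i w$ and $b\succeq_i w$, then $d(o,b)\le d(i,o)+d(i,b)\le2d(i,w)$. Applying this with $b=w'$ and $b=w$ in the last two cases gives \eqref{eq:low}.
\end{proof}

We first solve a decision problem. Fix a threshold $v\ge0$, a precision $\tau>0$, an integer $L\ge1$, and a set $B\subseteq A$ of diameter at most $L\tau$. Let $\hat d$ be $d$ rounded down to a multiple of $\tau$. On $B$, it takes values in $\Lambda=\{0,\tau,\dots,L\tau\}$. For $o,w,w'\in B$ and $\kappa\in\Lambda$, define
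\begin{align*}
C_{o,\kappa}(w,w')&=\{c\ge0:\varphi_o(w,w';\kappa,c)>v\},\\
\Out_{o,\kappa}(w)&=\{w'\in B:C_{o,\kappa}(w,w')\subseteq C_{o,\kappa}(w',w)\}.
\end{align*}
The sets $C_{o,\kappa}(\cdot,\cdot)$ are upward closed, so any two of them are nested. Therefore,
\begin{equation}\label{eq:tournament}
w'\in\Out_{o,\kappa}(w)\quad\text{or}\quad w\in\Out_{o,\kappa}(w')\qquad\text{for all }w,w'\in B,
\end{equation}
including when $w=w'$. For each $o$ and $\kappa$, we thus have a directed graph that contains a tournament and all loops, and is determined without queries. Querying an out-neighbor always makes progress.

\begin{lemma}\label{lem:query}
Let $o,w\in B$, $\kappa=\hat d(o,w)$, $w'\in\Out_{o,\kappa}(w)$ and $c=\hat d(o,w')$. If $c\notin C_{o,\kappa}(w,w')$, then $\cost(w)\le\cost(o)+v+\tau$. Otherwise, $\cost(w')>v/2$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:up}, since rounding changes $\varphi_o$ by at most $\tau$. In the second case, we also have $c\in C_{o,\kappa}(w',w)$. Using \eqref{eq:low} with $w$ and $w'$ exchanged,
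\[
v<\varphi_o(w',w;\kappa,c)\le\varphi_o\big(w',w;d(o,w),d(o,w')\big)\le2\cdot\cost(w').\qedhere
\]
\end{proof}

The procedure \textsc{Test}$(v)$ starts with $U=B$ and repeats the following round while $U\ne\emptyset$. If $U$ is empty at the start of a round, the procedure \emph{fails}.
\begin{enumerate}
\item For $w\in U$ and $o\in B$, compute $s(w,o)=\min_{\kappa\in\Lambda}|\Out_{o,\kappa}(w)\cap U|\ge1$. These numbers stay fixed during the round. Choose $w\in U$ to minimize $\sum_{o\in B}1/s(w,o)$.
\item Go through the alternatives $o\in B$ in nondecreasing order of $s(w,o)$. For each, query $d(o,w)$, set $\kappa=\hat d(o,w)$, and query $d(o,w')$ for the alternatives $w'\in\Out_{o,\kappa}(w)\cap U$ one at a time.
\begin{itemize}
\item If $\hat d(o,w')\in C_{o,\kappa}(w,w')$, remove $w'$ from $U$ and continue with the next $w'$.
\item Otherwise, declare $o$ \emph{cleared} and continue with the next $o$.
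\end{itemize}
If the alternatives $w'$ run out before $o$ is cleared, end the round.
\item If every $o\in B$ was cleared in this round, return $w$.
\end{enumerate}
A round continues even if $w$ itself is removed from $U$. The order in Step 2 ensures that a long round can only end after many removals.

\begin{lemma}\label{lem:test}
\textsc{Test}$(v)$ makes $O(Lm\log^2m)$ queries. If it returns $w$, then $\cost(w)\le\cost(o)+v+\tau$ for all $o\in B$. If it fails, then every alternative in $B$ has cost more than $v/2$.
\end{lemma}

\begin{proof}
The two guarantees follow from Lemma~\ref{lem:query}. To count the queries, let $H_m$ be the $m$-th harmonic number, and consider a round that starts with $|U|=u$.

Fix $o$ and $\kappa$. By \eqref{eq:tournament}, any $t$ members of $U$ span at least $t(t+1)/2$ arcs, loops included. So, the $t$-th smallest of the numbers $|\Out_{o,\kappa}(w)\cap U|$ for $w\in U$ is at least $t/2$, and the reciprocals of these numbers sum to at most $2H_m$. Summing over $\kappa$ and $o$ and averaging over $U$, we see that the alternative $w$ chosen in Step 1 satisfies
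\[
\sum_{o\in B}\frac1{s(w,o)}\le\frac{2(L+1)mH_m}{u}.
\]

Suppose that the round ends without a winner at the $j$-th alternative $o_j$, after $r$ removals in total. Every member of $\Out_{o_j,\kappa}(w)$, with $\kappa=\hat d(o_j,w)$, that was in $U$ at the start of the round has been removed. Thus, $r\ge s(w,o_j)\ge1$, and in particular the procedure terminates. By the order in Step 2,
\[
\frac jr\le\frac j{s(w,o_j)}\le\sum_{t=1}^j\frac1{s(w,o_t)}\le\frac{2(L+1)mH_m}{u}.
\]
The round makes at most $2j+r$ queries, because each $o_t$ accounts for at most two queries that cause no removal. Over all such rounds, $\sum r\le m$ and $\sum r/u\le H_m$. A round that returns a winner makes at most $3m$ queries. The total is therefore at most $4(L+1)mH_m^2+4m$.
\end{proof}

To choose $B$ and $\tau$, we need a rough first solution. By \citet{GHS20}, one can select from the rankings alone an alternative $w_0$ whose domination graph has a perfect matching. By \citet[Lemma 4.2]{AAJV24}, such an alternative satisfies $d(w_0,a)\le\frac4{|N|}\sum_{i\in N}d(i,a)$ for every $a\in A$. We apply this after replacing each agent of each group $g$ by $\prod_{g'\ne g}n_{g'}$ copies, which makes the groups equally large. For either objective, we obtain
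\begin{equation}\label{eq:start}
d(w_0,a)\le\frac4k\sum_{g\in G}\frac1{n_g}\sum_{i\in g}d(i,a)\le4\cdot\cost(a)\qquad\text{for all }a\in A.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Query the $m-1$ distances from $w_0$ and compute $V=\norm{(d(\fav(i),w_0))_i}$. By \eqref{eq:start} and the triangle inequality, $\cost(w_0)\le5\cdot\OPT$. For every agent $i$ and alternative $a$, we have $d(\fav(i),w_0)\le2d(i,w_0)$ and $d(i,w_0)\le d(i,a)+d(\fav(i),w_0)$. Hence,
\begin{equation}\label{eq:V}
V\le10\cdot\OPT\qquad\text{and}\qquad\cost(w_0)\le\OPT+V.
\end{equation}
If $V=0$, return $w_0$, which is optimal. Otherwise, let
\[
B=\{a:d(w_0,a)\le4V\},\qquad K=\lceil20/\varepsilon\rceil,\qquad\tau=V/K,\qquad L=8K.
\]
The diameter of $B$ is at most $L\tau$, and by \eqref{eq:start} every alternative outside $B$ has cost more than $V$.

Run \textsc{Test}$(V)$. If it fails, then $\OPT>V/2$. We then return $w_0$, whose cost is less than $3\cdot\OPT$ by \eqref{eq:V}. Otherwise, use bisection to find $t\in\{0,\dots,K\}$ such that \textsc{Test}$(t\tau)$ returns some $w$, and either $t=0$ or \textsc{Test}$((t-1)\tau)$ fails. No monotonicity is needed here: we maintain a successful upper index and a failing lower index, treating $-1$ as failing. Return $w$.

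If $B$ contains an optimal alternative, Lemma~\ref{lem:test} gives $(t-1)\tau\le2\cdot\OPT$, and so
\[
\cost(w)\le\OPT+t\tau+\tau\le3\cdot\OPT+2\tau.
\]
If it does not, then $\OPT>V$. Comparing $w$ with $w_0\in B$ gives
\[
\cost(w)\le\cost(w_0)+V+\tau\le\OPT+2V+\tau\le3\cdot\OPT+\tau.
\]
Since $2\tau\le\varepsilon V/10\le\varepsilon\cdot\OPT$, the distortion is at most $3+\varepsilon$. The mechanism calls \textsc{Test} $O(\log K)$ times, and the query bound follows from Lemma~\ref{lem:test}.
\end{proof}

\section{Conclusion and Open Problems}

For deterministic mechanisms that know the groups and the rankings, distortion $3$ under Max-of-Avg requires every distance between alternatives once $m\ge3$. For either objective, any fixed distortion strictly between $3$ and $13/4$ requires a number of distances that is linear in $m$ up to logarithmic factors.

The main remaining question concerns distortion exactly $3$ under Avg-of-Max, where the number of queries lies between $m-2$ and $\binom m2$. Our construction does not transfer directly, because it uses the outer maximum to give every arc a group of its own. For the same reason, it leaves open the case of Max-of-Avg with a constant number of groups. It would also be interesting to remove the logarithmic factors in Theorem~\ref{thm:upper}, and to close the gap between its dependence on $\varepsilon$ and that of Theorem~\ref{thm:eps}.

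\end{document}
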